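# OPTIMAL LOCAL ORDERS OF TAYLOR METHODS FOR SUBREGULAR VARIATIONAL INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inclusions $0\in\varphi(z)+F(z)$ on $\mathbb R^q$, where $\varphi$ is smooth, $F$ has closed graph and $\varphi+F$ is merely metrically subregular at a solution. A penalized form of the second order method of Burnet and Pietrus is locally well defined, and it converges cubically if $\varphi''$ is Lipschitz and is used in the model. We then estimate the top coefficient of a model of degree $p\ge2$ from earlier values of the lower derivatives. For $\varphi$ of Hölder class $p+\alpha$, the resulting R-order is the positive root of $t^{n+1}=pt^n+\alpha$. Here $n=q$ if $1\le\alpha\le p$, while for $0<\alpha\le1$ one can lower $n$ to an invariant of a known sparsity pattern. No deterministic method that evaluates the same derivatives at one point per step guarantees a higher order.

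*2020 Mathematics Subject Classification*: 49J53, 47H04, 65K10, 65Y20.

*Key words and phrases*: generalized equations, semistability, metric subregularity, methods with memory, optimal order.

## 1. Introduction

The starting point of this work is the paper of Burnet and Pietrus [4] on the inclusion

$$0\in\varphi(z)+F(z),\tag{1}$$

where $\varphi$ is a smooth function and $F$ is a set-valued map. Following Bonnans [1], they consider a semistable solution $\bar z$ and the iteration

$$0\in\varphi(z_k)+\varphi'(z_k)(z_{k+1}-z_k)+M_k(z_{k+1}-z_k)^2+F(z_{k+1}).\tag{2}$$

Their Theorem 2 assumes that the iterates exist and tend to $\bar z$. It gives superquadratic or cubic convergence according to how well $M_k$ approximates $\frac12\varphi''(\bar z)$ along the steps. Their Theorem 5 addresses existence, for $M_k=\frac12\varphi''(z_k)$, under an interiority condition.

Cubic methods for (1) are also known under metric regularity [7, 19], and under semistability combined with a solvability hypothesis [3]. See [10, 13] for related results at isolated solutions. For nonisolated solutions, Fischer [6] gave a general framework in which suitable subproblem solutions are assumed to exist. Fast methods under error bounds are available for constrained equations [5] and for monotone inclusions [11].

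We work with models of any degree $p\ge2$, the case of [4] being $p=2$. For a symmetric $p$-linear map $M$, put

$$T_{x,M}(z):=\sum_{i=0}^{p-1}\frac1{i!}\varphi^{(i)}(x)(z-x)^i+M(z-x)^p.\tag{3}$$

The inclusion $0\in T_{x,M}(z)+F(z)$ may have no solution, so we set

$$\mathcal P(T,z):=\operatorname*{argmin}_{w\in\mathbb R^q}\big\{d(0,T(w)+F(w))+\|w-z\|^2\big\}\tag{4}$$

and consider the method

$$z_{k+1}\in\mathcal P(T_{z_k,M_k},z_k).\tag{5}$$

The use of an unsquared residual with a proximal term is borrowed from Nesterov's modified Gauss–Newton method [16]; see [14] for higher order models.

For $n\ge0$ and $\alpha>0$, let $\tau(n,\alpha)>p$ be the positive root of

$$t^{n+1}=pt^n+\alpha.\tag{6}$$

Assuming that $F$ has closed graph and that $\varphi+F$ is metrically subregular, we prove the following local results.

- The iterates (5) exist and converge for every bounded choice of $(M_k)$. Both rate statements of [4, Theorem 2] hold for them, even if the solution is not isolated (Theorem 3).
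- If $\varphi$ has Hölder class $p+\alpha$ with $1\le\alpha\le p$, an explicit choice of $M_k$ gives the R-order $\tau(q,\alpha)$. It never uses $\varphi^{(p)}$, and nothing is assumed about the directions of the steps (Theorem 5).
- If $0<\alpha\le1$ and $\varphi^{(p)}$ lies in a known linear space $\mathcal L$ at the solutions, a small displacement of the evaluation points replaces $q$ by an invariant $n(\mathcal L)$. For banded second derivatives, the order is then independent of the dimension (Theorem 7).
- These orders are optimal among deterministic one-point methods with unlimited memory, in the structured case when all components of $\varphi$ share the same structure. Even for analytic $\varphi$, such methods cannot guarantee more than $\tau(q-1,1)$ (Theorem 9).

For example, in the plane, values of $\varphi$ and $\varphi'$ give the optimal order $2.359\ldots$ when $\varphi'''$ is Lipschitz. With $p=3$, the data of the cubic method of [4] give the optimal order $3.279\ldots$ when $\varphi^{(5)}$ is Lipschitz.

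Iterations with memory are classical for one scalar equation, where the orders are due to Traub [21] and their optimality was studied by Brent, Winograd and Wolfe [2]. In several variables the position of the points matters [24]. The secant method has the order given by $t^{q+1}=t^q+1$ under a general position hypothesis [17], and [8] describes safeguards against degenerate positions. Quadratic terms built from past data go back to Schnabel and Frank [20]. Welzel and Hauser [22] introduced secant updates for higher derivatives and studied the convergence of the resulting approximations. Sparsity is exploited for derivative estimation in [12, 18].

Our results count evaluations, not the work of solving (4), which is nonconvex in general. The lower bounds do not cover methods that evaluate $\varphi$ and $\varphi'$ at different points within a step, such as the King–Werner method of order $1+\sqrt2$ [23]. We do not determine the exact order for $\alpha>p$, or for general $\mathcal L$ when $\alpha>1$.

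Section 2 fixes the notation and Section 3 contains the basic convergence theorem. Sections 4 and 5 construct the two methods with memory, and Section 6 proves their optimality. The last section compares (5) with the exact iteration (2).

## 2. Notation and preliminaries

Throughout, $\varphi:\mathbb R^q\to\mathbb R^m$ is of class $C^p$ and $F:\mathbb R^q\rightrightarrows\mathbb R^m$ has closed graph. We write

$$\Gamma:=\varphi+F,\qquad S:=\Gamma^{-1}(0),\qquad A(z):=\varphi^{(p)}(z)/p!.$$

The set $S$ is closed. Vectors carry the Euclidean norm and multilinear maps the operator norm. The closed ball is denoted by $\mathbb B(z,r)$, and $d(z,\emptyset)=\infty$. For a symmetric $p$-linear map $M$, we write $Mu:=M(u,\cdot,\dots,\cdot)$ and $Mu^p:=M(u,\dots,u)$. The letter $C$ denotes constants independent of the iteration index.

**Definition 1.** The map $\Gamma$ is *metrically subregular* at $\bar z\in S$ if there are $\kappa>0$ and $0<R\le1/2$ such that

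$$d(z,S)\le\kappa\, d(0,\Gamma(z)),\qquad\forall z\in U:=\mathbb B(\bar z,R).\tag{7}$$

It is *metrically regular* there if $d(z,\Gamma^{-1}(y))\le\kappa\, d(y,\Gamma(z))$ for all $(z,y)$ near $(\bar z,0)$.

Semistability in the sense of [1, 4] means that (7) holds and that $\bar z$ is isolated in $S$. **We assume (7) in Sections 3, 4, 5 and 7.**

**Definition 2.** Let $s=l+\theta$ with $l$ an integer and $0<\theta\le1$. A function is *of class* $\mathcal H^s$ if it is $C^l$ and its $l$th derivative is $\theta$-Hölder. We denote by $\|\cdot\|_s$ the sum of this Hölder constant and the supremum norms of the derivatives of orders $0,\dots,l$, all taken on $\mathbb R^q$.

Thus $\mathcal H^3$ is the class of functions with Lipschitz second derivative. When $\varphi$ is of class $\mathcal H^s$ near $\bar z$, we shrink $U$ so that this holds on $U$.

**Definition 3.** A sequence $(z_k)$ converges to $z^*$ with *R-order at least* $\tau>1$ if $\|z_k-z^*\|\le C\exp(-c\tau^k)$ for some $c,C>0$.

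**Definition 4.** Let $\mathcal L\ne\{0\}$ be a linear space of symmetric $p$-linear maps on $\mathbb R^q$. Then $n(\mathcal L)$ is the least $n$ for which there are vectors $v_1,\dots,v_n$ such that

$$E\in\mathcal L,\quad Ev_1=\dots=Ev_n=0\quad\Longrightarrow\quad E=0.$$

Clearly $1\le n(\mathcal L)\le q$. For the full space we have $n(\mathcal L)=q$, as the forms $\langle a,\cdot\rangle^p$ show. If $\mathcal L$ consists of all maps whose components belong to a space $\mathcal L_0$ of real forms, then $n(\mathcal L)=n(\mathcal L_0)$.

For a graph $G$ on $\{1,\dots,q\}$, let $\mathcal L_G$ be the space of symmetric matrices whose off-diagonal entries vanish outside the edges of $G$. The number $n(\mathcal L_G)$ is known as the rank, or generic completion rank, of $G$; see [9]. The next bound is a version of the substitution argument of [18].

**Proposition 1.** *If each vertex $i$ has at most $w$ neighbors $j>i$, then $n(\mathcal L_G)\le w+1$. Equality holds if, moreover, $G$ contains a clique with $w+1$ vertices.*

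*Proof.* Let $V$ be a $q\times(w+1)$ Vandermonde matrix with distinct nodes, and let $E\in\mathcal L_G$ satisfy $EV=0$. If the first $i-1$ rows of $E$ vanish, then by symmetry row $i$ has at most $w+1$ nonzero entries. The corresponding rows of $V$ are independent, so row $i$ vanishes too. Hence $E=0$.

Conversely, given $w$ vectors, some $a\neq0$ supported on the clique is orthogonal to all of them, and $aa^T\in\mathcal L_G$. ■

Finally, let $\omega$ be the modulus of continuity of $A$ on $U$. Let $x,z\in U$, $\|M\|\le B$ and $g:=\varphi-T_{x,M}$. With $K:=1+p(B+\sup_U\|A\|)$, Taylor's formula gives

$$\|g(z)\|\le K\|z-x\|^2,\qquad\|g'(z)\|\le K\|z-x\|,\tag{8}$$

$$\|g(z)\|\le\|(M-A(x))(z-x)^p\|+\omega(\|z-x\|)\,\|z-x\|^p.\tag{9}$$

## 3. Convergence properties

The first lemma bounds the error after a step by the model error at the new point alone. The proximal term does not appear in this bound.

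**Lemma 2.** *Let $0<r\le1/(40\kappa)$ and $\mathbb B(z,5r)\subset U$. Let $T$ be continuous and put $g:=\varphi-T$. Suppose that $g$ is Lipschitz on $\mathbb B(z,5r)$ with constant $1/(4\kappa)$, and that $\|g(\hat z)\|\le r^2$ for some $\hat z\in S\cap\mathbb B(z,r)$. Then $\mathcal P(T,z)\neq\emptyset$, and every $z^+\in\mathcal P(T,z)$ satisfies*

$$\|z^+-z\|\le2r,\qquad d(z^+,S)\le4\kappa\|g(z^+)\|.$$

*Proof.* The function

$$\rho(w):=d(0,T(w)+F(w))=d(g(w),\Gamma(w))$$

is lower semicontinuous, because $F$ has closed graph. It satisfies $\rho\le\|g\|$ on $S$. The objective in (4) is coercive and finite at $\hat z$, so it has a minimizer $z^+$. Comparison with $\hat z$ gives

$$\rho(z^+)+\|z^+-z\|^2\le2r^2,$$

which proves the first estimate.

Let $w$ be a point of $S$ nearest to $z^+$, and put $\delta:=\|w-z^+\|$. Then $\delta\le3r$, so $w\in\mathbb B(z,5r)$. On this ball, $\|\cdot-z\|^2$ is Lipschitz with constant $10r\le1/(4\kappa)$. Comparison with $w$ yields

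$$\rho(z^+)\le\|g(w)\|+\frac{\delta}{4\kappa}\le\|g(z^+)\|+\frac\delta{2\kappa}.$$

By (7),

$$\delta\le\kappa\big(\rho(z^+)+\|g(z^+)\|\big)\le2\kappa\|g(z^+)\|+\delta/2.\qquad■$$

The iteration (5) is stopped if $z_k\in S$, and statements about rates refer to infinite sequences. We set

$$h_k:=\|z_{k+1}-z_k\|,\qquad u_k:=(z_k-z_{k+1})/h_k.$$

**Theorem 3.** *For every $B>0$ there are $\eta,C>0$ with the following property. If $\|z_0-\bar z\|\le\eta$ and $\|M_k\|\le B$ for all $k$, then (5) is well defined. Every sequence it generates stays in $U$ and either reaches $S$ or converges to some $z^*\in S$. In the latter case, with $e_k:=\|z_k-z^*\|$ and $\mu_k:=\|(M_k-A(z^*))u_k^p\|$,*

$$e_{k+1}\le C\big(\mu_k+\omega(2e_k)\big)e_k^p.$$

*In particular:*

(i) *If $\mu_k\to0$, then $e_{k+1}=o(e_k^p)$.*

(ii) *If $\varphi^{(p)}$ is Lipschitz on $U$ and $\mu_k=O(h_k)$, as is the case for $M_k=A(z_k)$, then $e_{k+1}=O(e_k^{p+1})$.*

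*Proof.* Put $\delta_k:=d(z_k,S)$ and $g_k:=\varphi-T_{z_k,M_k}$. By (8), there is $\eta_1>0$ such that Lemma 2 applies with $r=\sqrt K\delta_k$ whenever $z_k\in\mathbb B(\bar z,\eta_1)\setminus S$. Then $z_{k+1}$ exists and

$$h_k\le2\sqrt K\,\delta_k,\qquad\delta_{k+1}\le4\kappa\|g_k(z_{k+1})\|.\tag{10}$$

Since $g_k(z_k)=0$ and $\delta_k>0$, this forces $h_k>0$. By (8), we also have $\delta_{k+1}\le16\kappa K^2\delta_k^2\le\delta_k/2$ if $\eta_1$ is small.

Choose $\eta\le\eta_1/(1+4\sqrt K)$. By induction, the iterates remain in $\mathbb B(\bar z,\eta_1)$ and $\sum h_k\le4\sqrt K\eta$. An infinite sequence therefore converges to a point $z^*\in S$.

Combining (9) and (10), we obtain

$$h_{k+1}\le C\big(\|(M_k-A(z_k))u_k^p\|+\omega(h_k)\big)h_k^p.\tag{11}$$

After decreasing $\eta$, it follows that

$$h_{k+1}\le Ch_k^p\le\tfrac13h_k,\qquad\sum_{j>k}h_j\le\tfrac12h_k,\qquad\tfrac12h_k\le e_k\le\tfrac32h_k.\tag{12}$$

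Since $\|A(z_k)-A(z^*)\|\le\omega(e_k)$, the assertions follow from (11) and (12). ■

## 4. Memory and smoothness

In this section $\varphi$ is of class $\mathcal H^{p+\alpha}$ near $\bar z$, with $1\le\alpha\le p$. Each completed step gives two pieces of information about $A$. The first is

$$Y_j:=\frac{\varphi^{(p-1)}(z_j)-\varphi^{(p-1)}(z_{j+1})}{p!\,h_j}.$$

For the second, take the polynomial of degree at most $2p-1$ that matches $t\mapsto\varphi(z_{j+1}+tu_j)$ and its first $p-1$ derivatives at $t=0$ and $t=h_j$. Let $H_j$ be its coefficient of $t^p$. For $p=2$,

$$H_j=h_j^{-2}\big[3(\varphi(z_j)-\varphi(z_{j+1}))-h_j(2\varphi'(z_{j+1})+\varphi'(z_j))u_j\big].$$

We let $M_k$ be any minimizer of the coercive convex function

$$\Phi_k(M):=\max\left\{\|M\|,\ \max_{j<k}\frac{\|Mu_j-Y_j\|}{h_j+\|z_k-z_{j+1}\|},\ \max_{j<k}\frac{\|Mu_j^p-H_j\|}{h_j^\alpha+\|z_k-z_{j+1}\|}\right\}.\tag{13}$$

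In particular $M_0=0$.

The directions $u_j$ may be nearly dependent, so $M_k$ need not be close to $A(z^*)$. The next lemma shows that the loss this causes is compensated by faster progress at earlier steps.

**Lemma 4.** *Let $1\le\alpha\le p$, let $(u_k)$ be unit vectors in $\mathbb R^n$, and let $1\ge h_0\ge h_1\ge\dots>0$. Suppose that symmetric $p$-linear maps $E_k$ satisfy, for all $k\ge0$ and $0\le j<k$,*

$$\|E_k\|\le C_0,\qquad\|E_ku_j\|\le C_0h_j,\qquad\|E_ku_j^p\|\le C_0h_j^\alpha,\tag{14}$$

$$h_{k+1}\le C_0h_k^p\big(\|E_ku_k^p\|+h_k\big).\tag{15}$$

*There is $C_1=C_1(C_0,n,p)\ge1$ such that, if $C_1h_0<1$, then*

$$h_k\le(C_1h_0)^{\tau^{k-n}},\qquad\tau=\tau(n,\alpha).$$

*Proof.* Adjoin an orthonormal basis $u_{-n},\dots,u_{-1}$. Set $w_j:=h_j^\alpha$ for $j\ge0$ and $w_j:=1$ for $j<0$. The weights $w_j$ are nonincreasing. By (14), (15) and $\alpha\le p$,

$$h_k\le Cw_{k-1},\qquad k\ge0.\tag{16}$$

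We claim that

$$\|E_k(u_{j_1},\dots,u_{j_p})\|\le Cw_{j_1}\qquad\text{for }-n\le j_1\le\dots\le j_p<k.\tag{17}$$

If $j_1<0$, or if all the indices coincide, this follows directly from (14). Otherwise the left side is at most $C_0h_{j_p}\le C_0h_{j_1+1}$, and (16) applies.

Next we construct sets $J_k\subset\{-n,\dots,k-1\}$ such that $(u_j)_{j\in J_k}$ is a basis, starting from $J_0=\{-n,\dots,-1\}$. Let $V_k\in(0,1]$ be the absolute value of the determinant of this basis, and write

$$u_k=\sum_{j\in J_k}\gamma_ju_j.$$

Cramer's rule and Hadamard's inequality give $|\gamma_j|\le1/V_k$. Choose $a\in J_k$ maximizing $|\gamma_j|w_j$, and set

$$\sigma_k:=|\gamma_a|w_a,\qquad J_{k+1}:=(J_k\setminus\{a\})\cup\{k\}.$$

Some $|\gamma_j|$ is at least $1/n$, so $\sigma_k\ge w_{k-1}/n$. In particular $V_{k+1}=|\gamma_a|V_k>0$.

Expand $E_ku_k^p$ by multilinearity and apply (17). In each term, the coefficient with the smallest index, multiplied by its weight, is at most $\sigma_k$ in absolute value. Each of the other $p-1$ coefficients is at most $1/V_k$. Hence

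$$\|E_ku_k^p\|\le C\sigma_kV_k^{1-p}.$$

By (16), the same bound holds for $h_k$. So (15) gives, for a suitable $C_1\ge1$,

$$h_{k+1}\le C_1h_k^p\,w_a\,V_{k+1}V_k^{-p}.\tag{18}$$

Now put

$$W_k:=\frac{\prod_{j\in J_k}w_j}{w_{k-n}\cdots w_{k-1}},\qquad y_k:=\frac{h_kW_k}{V_k}.$$

Monotonicity of the weights gives $W_k\ge1$, hence $y_k\ge h_k$. Also $y_0=h_0$ and $W_{k+1}=W_kw_{k-n}/w_a$. Thus (18) implies

$$y_{k+1}\le C_1h_k^pV_k^{-p}W_kw_{k-n}\le C_1y_k^pw_{k-n}.$$

Let $b_k:=-\log(C_1y_k)$, so that $b_0>0$. Since $p\ge2$, we have $b_{k+1}\ge pb_k$ for all $k$, and

$$b_{k+1}\ge pb_k+\alpha b_{k-n}\qquad\text{for }k\ge n.$$

By (6) and induction, $b_k\ge b_0\tau^{k-n}$. ■

**Theorem 5.** *Let $\varphi$ be of class $\mathcal H^{p+\alpha}$ near $\bar z$, with $1\le\alpha\le p$. There are $\eta,C>0$ with $C\eta<1$ such that the method (5), (13) is well defined for every $z_0\in\mathbb B(\bar z,\eta)$. Unless it reaches $S$, it converges to some $z^*\in S$, and*

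$$\|z_{k+1}-z^*\|=o(\|z_k-z^*\|^p),\qquad\|z_k-z^*\|\le\tfrac32\big(C\,d(z_0,S)\big)^{\tau^{k-q}},$$

*where $\tau=\tau(q,\alpha)$.*

*Proof.* We first show that there is a constant $L$, bounding both $\|A\|$ and the Lipschitz constant of $A$ on $U$, such that for $z_j,z_{j+1}\in U$,

$$\|Y_j-A(z_{j+1})u_j\|\le Lh_j,\qquad\|H_j-A(z_{j+1})u_j^p\|\le Lh_j^\alpha.\tag{19}$$

The first estimate follows from $Y_j=\int_0^1A(z_{j+1}+th_ju_j)u_j\,dt$.

For the second, write $p+\alpha=l+\theta$ as in Definition 2, so that $p\le l\le2p-1$. Interpolation reproduces the Taylor polynomial of degree $l$ at $t=0$, whose coefficient of $t^p$ is $A(z_{j+1})u_j^p$. The remainder $\psi$ satisfies $\psi^{(i)}(0)=0$ and $\|\psi^{(i)}(h_j)\|\le Ch_j^{p+\alpha-i}$ for $i<p$. By scaling, its contribution to $H_j$ is $\sum_{i<p}c_ih_j^{i-p}\psi^{(i)}(h_j)$, with coefficients $c_i$ depending only on $p$. This proves (19).

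As long as $z_0,\dots,z_k\in U$, it follows that

$$\|M_k\|\le\Phi_k(M_k)\le\Phi_k(A(z_k))\le L.$$

By induction, Theorem 3 applies with $B=L$.

Put $E_k:=M_k-A(z_k)$. For $j<k$, (12) gives

$$\|z_k-z_{j+1}\|\le\tfrac32h_{j+1}\le Ch_j^\alpha.$$

The bounds on $\Phi_k(M_k)$ and $\Phi_k(A(z_k))$ therefore imply (14), while (11) implies (15). Lemma 4 with $n=q$, together with (10) and (12), gives the second assertion.

For the first, fix $N$. We have $d(u_k,\{u_N,\dots,u_{k-1}\})\to0$, since the unit sphere contains no infinite uniformly separated set. By (14), $\limsup_k\|E_ku_k\|\le C_0h_N$. Letting $N\to\infty$ gives $\mu_k\to0$, and Theorem 3(i) applies. ■

In variational problems the iterates often settle on an active face or manifold. The method profits from this without knowing the manifold.

**Corollary 6.** *In Theorem 5, let $\alpha\le2$. Suppose that $z^*$ and all but finitely many $z_k$ lie on an embedded $C^2$ submanifold of dimension $n\ge1$. Then the R-order is at least $\tau(n,\alpha)$.*

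*Proof.* The component of $z_j-z^*$ normal to the manifold at $z^*$ is $O(h_j^2)$. So for large $j$ there is a unit tangent vector $v_j$ at $z^*$ with $\|v_j-u_j\|\le Ch_j$.

For $j<k$, (14) gives $\|E_kv_j\|\le Ch_j$. Telescoping then yields

$$\|E_kv_j^p-E_ku_j^p\|\le p\,\|v_j-u_j\|\max(\|E_ku_j\|,\|E_kv_j\|)\le Ch_j^2.$$

Moreover, $\|E_ku_k^p\|\le\|E_kv_k^p\|+Ch_k$. Hence Lemma 4 applies, in the tangent space, to a tail of $(v_k)$. ■

## 5. Memory and sparsity

Let now $0<\alpha\le1$, let $\mathcal L\neq\{0\}$ be a given space of symmetric $p$-linear maps, and put $n=n(\mathcal L)$. The steps of (5) need not be directions that determine the elements of $\mathcal L$. We therefore displace each evaluation point by slightly more than the current error bound.

Take unit vectors $v_1,\dots,v_n$ as in Definition 4, and extend them $n$-periodically to all integer indices. Given $z_0$ and a small $t_0>0$, put $z_j:=z_0$ and $t_j:=t_0^{2^j}$ for $-n\le j<0$. The derivatives of order less than $p$ are evaluated only at the points

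$$x_j:=z_j+t_jv_j,\qquad j\ge-n.$$

Write

$$\tilde u_j:=\frac{x_j-x_{j+1}}{t_j},\qquad\tilde Y_j:=\frac{\varphi^{(p-1)}(x_j)-\varphi^{(p-1)}(x_{j+1})}{p!\,t_j}.$$

For $k\ge0$, the iteration is

$$\begin{aligned}
&M_k\in\operatorname*{argmin}_{M\in\mathcal L}\ \max_{k-n\le j<k}\|M\tilde u_j-\tilde Y_j\|,\\
&z_{k+1}\in\mathcal P(T_{x_k,M_k},z_k),\\
&t_{k+1}:=t_k^p\,t_{k-n}^\alpha\log(1/t_k).
\end{aligned}\tag{20}$$

The first line is a best approximation problem from a finite-dimensional space, so it has a solution.

**Theorem 7.** *Let $\varphi$ be of class $\mathcal H^{p+\alpha}$ near $\bar z$, with $0<\alpha\le1$, and let $A(z)\in\mathcal L$ for all $z\in S\cap U$. If $t_0$ is small enough and $\|z_0-\bar z\|\le t_0^2$, then (20) is well defined. The sequences $(z_k)$ and $(x_k)$ converge to a common point of $S$ with R-order at least $\tau(n(\mathcal L),\alpha)$.*

*Proof.* The function $\max_j\|Ev_j\|$ is a norm on $\mathcal L$. Hence there are $\Lambda>0$ and $0<\varepsilon\le1/5$ such that

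$$\|E\|\le\Lambda\max_{1\le j\le n}\|Ev_j'\|\qquad\text{whenever }E\in\mathcal L\text{ and }\|v_j'-v_j\|\le3\varepsilon.\tag{21}$$

The constants below do not depend on $t_0$. For small $t_0$, the number $t_{-n}$ is small and $t_{j+1}\le\varepsilon t_j$ for all $j\ge-n$. We prove by induction on $k$ that

$$d(z_k,S)\le\varepsilon t_k,\qquad\|z_{j+1}-z_j\|\le2\varepsilon t_j\quad(-n\le j<k).\tag{22}$$

This holds for $k=0$. Assume it holds for $k$, and let $\hat z$ be a point of $S$ nearest to $z_k$. All the points considered below are within $Ct_{-n}$ of $\bar z$, hence in $U$.

By (22), $\|\tilde u_j-v_j\|\le3\varepsilon$ for $j<k$, and $\|x_j-\hat z\|\le2t_j$ for $j\le k$. Integrating $A$ along the segment $[x_{j+1},x_j]$, we get

$$\|A(\hat z)\tilde u_j-\tilde Y_j\|\le Ct_{k-n}^\alpha,\qquad k-n\le j<k.$$

Since $A(\hat z)\in\mathcal L$, the minimizer $M_k$ satisfies the same bounds. By (21), $\|M_k-A(\hat z)\|\le Ct_{k-n}^\alpha$, and therefore

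$$\|M_k-A(x_k)\|\le Ct_{k-n}^\alpha.$$

By (8) and (9), the function $g=\varphi-T_{x_k,M_k}$ satisfies

$$\|g\|\le Ct_k^pt_{k-n}^\alpha,\qquad\|g'\|\le Ct_k\qquad\text{on }\mathbb B(z_k,t_k).$$

For small $t_0$, Lemma 2 thus applies with $r=\varepsilon t_k$. It gives $\|z_{k+1}-z_k\|\le2\varepsilon t_k$ and

$$d(z_{k+1},S)\le Ct_k^pt_{k-n}^\alpha=\frac{Ct_{k+1}}{\log(1/t_k)}\le\varepsilon t_{k+1}.$$

This proves (22). Consequently, $z_k$ and $x_k$ are within $2t_k$ of a limit $z^*\in S$.

It remains to estimate $b_k:=\log(1/t_k)$. Put $\xi_k:=(\log b_k)/(2b_k)\in[0,1/4]$. Then

$$b_{k+1}=pb_k+\alpha b_{k-n}-\log b_k\ge(1-\xi_k)(pb_k+\alpha b_{k-n}).$$

In particular $b_{k+1}\ge\frac32b_k$, so $\sum\xi_k<\infty$. With $\tau=\tau(n,\alpha)$, the numbers $N_k:=\min_{k-n\le j\le k}b_j\tau^{-j}$ satisfy $N_{k+1}\ge(1-\xi_k)N_k$. Hence $\inf_kN_k>0$. ■

For instance, let $p=2$ and suppose that the components of $\varphi$ have Lipschitz tridiagonal Hessians. By Proposition 1, the order is at least $\tau(2,1)=2.205\ldots$ in every dimension, whereas $\tau(q,1)\to2$ as $q\to\infty$.

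## 6. Optimality of the orders

**Definition 5.** A *one-point method* is a deterministic rule which, for each $k\ge0$, produces an evaluation point $x_k$ and an estimate $z_k$ from the values $\varphi^{(i)}(x_j)$ with $i<p$ and $j<k$. The rule may depend on any data other than $\varphi$. Its memory, its computations and the location of its points are unrestricted.

Once ties are broken by a fixed rule, the method of Section 4 is of this kind. So is the method of Section 5, after a shift of the index.

We use a resisting oracle in the spirit of [2, 15]. The *leading form* of a polynomial is the symmetric multilinear form associated with its homogeneous part of highest degree.

**Lemma 8.** *There is $\gamma=\gamma(p,q)\in(0,1)$ with the following property. Take a ball $\mathbb B(c,r)$ and at most $q+2$ real polynomials of degree at most $p$ whose leading forms have norm one. Then there is a ball $\mathbb B(c',\gamma r)\subset\mathbb B(c,r)$ on which each of these polynomials $P$ satisfies $|P|\ge\gamma r^{\deg P}$.*

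*Proof.* Replacing $P$ by $r^{-\deg P}P(c+r\,\cdot)$, we may assume $c=0$ and $r=1$. Norm a polynomial by the sum of the norms of the forms of its homogeneous parts. Each $P$ has norm at least one, so it suffices to treat the compact set of tuples of polynomials of norm one and degree at most $p$.

For each such tuple, there is an interior point of the unit ball at which no member vanishes. A small ball around that point and a small $\gamma$ then serve for all nearby tuples. A finite covering completes the proof. ■

**Theorem 9.** *Let $m=q$, $F\equiv\{0\}$ and $0<\varepsilon\le1/2$, and fix a one-point method. In each of the cases below there is a map $\varphi(z)=z+\psi(z)$, with a unique zero $\bar z\in\mathbb B(0,\varepsilon)$, for which the estimates of the method satisfy*

$$\|z_k-\bar z\|\ge\exp(-C\tau^k),\qquad\forall k\ge0.$$

(i) *Let $\alpha>0$, let $\mathcal L_0\neq\{0\}$ be a space of real symmetric $p$-linear forms, and let $\tau=\tau(n(\mathcal L_0),\alpha)$. One can take $\|\psi\|_{p+\alpha}\le\varepsilon$, with all components of $\varphi^{(p)}(\bar z)$ in $\mathcal L_0$. If $p=2$ and $\mathcal L_0=\mathcal L_G$, the components of $\varphi''(z)$ lie in $\mathcal L_G$ for every $z$.*

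(ii) *Let $\tau=\tau(q-1,1)$. One can take $\psi$ to extend holomorphically to $\Omega:=\{z\in\mathbb C^q;\ \|\operatorname{Im}z\|<\pi/4\}$, with $\sup_\Omega\|\psi\|\le\varepsilon$.*

*In both cases $\|\psi'\|\le2/3$ on $\mathbb R^q$, so $\bar z$ is semistable and $\varphi$ is metrically regular there.*

*Proof.* Let $\|\cdot\|_*$ denote $\|\cdot\|_{p+\alpha}$ in case (i) and the supremum norm on $\Omega$ in case (ii). Then $\|\psi\|_*\le1/2$ implies $\|\psi'\|\le2/3$ on $\mathbb R^q$; in case (ii) this is Cauchy's estimate. Coordinates are written as superscripts.

Put $n=n(\mathcal L_0)$ in case (i), and $I_k:=\{k,k-q,k-2q,\dots\}\cap[0,k]$ in case (ii). Fix a small $\delta\in(0,\gamma/2]$. Set $r_j:=1$ for $j<0$, $r_0:=\delta$, and

$$r_{k+1}:=\begin{cases}\delta^{k+1}r_k^p\,r_{k-n}^\alpha&\text{in case (i)},\\[2pt]\delta^{k+1}\prod_{j\in I_k}r_j^p&\text{in case (ii)}.\end{cases}$$

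Thus $r_{k+1}\le\delta r_k$ for $k\ge-1$.

We construct maps $\varphi_k$, nested balls $B_k=\mathbb B(c_k,r_k)$ with $\varphi_k(c_k)=0$, and real functions $g_k$. We start with $\varphi_0(z)=z$, $c_0=0$ and $g_{-1}\equiv1$.

At stage $k$, let $x_k,z_k$ be the points produced by the method from the derivatives of $\varphi_k$ at $x_0,\dots,x_{k-1}$. We shall choose $g_k$ and $B_{k+1}\subset B_k$ such that:

(a) the derivatives of $g_k$ of orders $0,\dots,p-1$ vanish at $x_0,\dots,x_k$;

(b) $\|z-z_k\|\ge\gamma r_k$ for all $z\in B_{k+1}$;

(c) $g_k$ has no zero in $B_{k+1}$, and $r_{k+1}\|g_k\|_*\le(D\delta)^{k+1}\min_{B_{k+1}}|g_k|$, where $D$ is independent of $k$ and $\delta$.

We then define

$$\varphi_{k+1}:=\varphi_k-\frac{g_{k-1}}{g_{k-1}(c_{k+1})}\,\varphi_k(c_{k+1}),\tag{23}$$

which vanishes at $c_{k+1}$.

*The choice in case* (i). We maintain the additional property

$$|z^i-x_j^i|\ge\gamma r_j\qquad\text{for }z\in B_{j+1},\ 1\le i\le q.\tag{24}$$

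Let $\lambda:=\gamma r_{k-n}/2$, so that $r_k\le\lambda\le1$. Fix a smooth function $\chi$ equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Put $a^i:=x_k^i$ if $|x_k^i-c_k^i|<2\lambda$, and $a^i:=c_k^i$ otherwise. Define $\Psi:\mathbb R^q\to\mathbb R^q$ by

$$\Psi(z)^i:=(z^i-a^i)\,\chi\big((z^i-c_k^i)/\lambda\big).$$

Then $\Psi(x_k)=0$. By (24), also $\Psi(x_j)=0$ for $0\le j\le k-n$. At most $n-1$ indices remain, so there is $E\in\mathcal L_0$ of norm one with $E\Psi(x_j)=0$ for all $j\le k$. Set

$$g_k(z):=E\,\Psi(z)^p.$$

Since $g_k(z)=E(\Psi(z)-\Psi(x_j))^p$ for each $j\le k$, property (a) holds.

The derivatives of $\lambda^{-p}g_k(c_k+\lambda\,\cdot)$ of any fixed order are bounded independently of $k$ and $\delta$. Hence $\|g_k\|_*\le C\lambda^{-\alpha}$.

On $B_k$, the function $g_k$ equals the polynomial $E(z-a)^p$. Apply Lemma 8 in $B_k$ to this polynomial, to $z^1-z_k^1$, and to the $q$ functions $z^i-x_k^i$. Let $c_{k+1}$ be the center obtained. Then (b) and (24) hold, and $|g_k|\ge\gamma r_k^p$ on $B_{k+1}$. The definition of $r_{k+1}$ gives (c).

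*The choice in case* (ii). Let $\ell_k$ be an affine function with unit gradient that vanishes at the points $x_j$ with $\max(0,k-q+1)\le j\le k$. Obtain $c_{k+1}$ by applying Lemma 8 in $B_k$ to $\ell_k$ and $z^1-z_k^1$. Put

$$g_k:=\prod_{j\in I_k}(\tanh\ell_j)^p.$$

Properties (a) and (b) are immediate. Since $|\tanh\zeta|\le1$ for $|\operatorname{Im}\zeta|\le\pi/4$, we have $\|g_k\|_*\le1$. Since $|\tanh t|\ge\frac12\min(|t|,1)$ for real $t$, we have

$$|g_k|\ge(\gamma/2)^{p(k+1)}\prod_{j\in I_k}r_j^p\qquad\text{on }B_{k+1}.$$

This gives (c).

*Passage to the limit.* As long as $\|\varphi_k-\varphi_0\|_*\le\varepsilon$, the map $\varphi_k$ is $2$-Lipschitz, so $\|\varphi_k(c_{k+1})\|\le2r_k$. By (23) and (c),

$$\|\varphi_1-\varphi_0\|_*\le2\delta,\qquad\|\varphi_{k+1}-\varphi_k\|_*\le2(D\delta)^k\quad(k\ge1).$$

For small $\delta$, these bounds sum to at most $\varepsilon$. The construction therefore continues indefinitely, and $\varphi_k-\varphi_0$ converges to some $\psi$ with $\|\psi\|_*\le\varepsilon$.

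The common point $\bar z$ of the balls $B_k$ is the unique zero of $\varphi=\varphi_0+\psi$, and $\|\bar z\|=\|\psi(\bar z)\|\le\varepsilon$. By (a), $\varphi$ and $\varphi_k$ have the same derivatives of order less than $p$ at $x_0,\dots,x_{k-1}$. So the method, applied to $\varphi$, produces exactly the points $x_k,z_k$. By (b), $\|z_k-\bar z\|\ge\gamma r_k$.

Let $b_k:=\log(1/r_k)$ and $N_k:=\max_{j\le k}b_j\tau^{-j}$. We have $p+\alpha\tau^{-n}=\tau$ in case (i), and $p/(1-\tau^{-q})=\tau$ in case (ii). In either case,

$$N_{k+1}\le N_k+(k+1)\tau^{-k-1}\log(1/\delta).$$

Thus $b_k=O(\tau^k)$, which proves the lower bound.

Finally, in case (i) we have $g_k^{(p)}(\bar z)=p!\,E\in\mathcal L_0$ for each $k\ge0$. If $p=2$ and $E\in\mathcal L_G$, then $g_k''(z)\in\mathcal L_G$ for every $z$, because $\Psi$ acts coordinatewise. Both properties pass to the components of $\varphi$. ■

The neighborhoods in Theorems 5 and 7 depend on $\varphi$ only through $\kappa$, $R$ and the smoothness bounds. For $z_0=0$ and small $\varepsilon$, these theorems therefore apply to the maps of Theorem 9(i). This shows that $\tau(q,\alpha)$ for $1\le\alpha\le p$, and $\tau(n(\mathcal L_0),\alpha)$ for $0<\alpha\le1$, are exactly the best orders a one-point method can guarantee.

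For analytic maps, the best order lies between $\tau(q,p)$ and $\tau(q-1,1)$. When $p=2$, both numbers equal $2+2^{1-q}(1+o(1))$ as $q\to\infty$. For $q\ge2$ the upper one is at most $1+\sqrt2$. Hence no rule that builds $M_k$ from the values of $\varphi$ and $\varphi'$ at the iterates can guarantee cubic convergence of (2) in dimension $q\ge2$.

## 7. Subregularity and exact steps

The exact counterpart of (5), which is (2) when $p=2$, reads

$$0\in T_{z_k,M_k}(z_{k+1})+F(z_{k+1}).\tag{25}$$

**Proposition 10.** *Let $\|M_k\|\le B$. For sufficiently small $\eta_1>0$ and $z_k\in\mathbb B(\bar z,\eta_1)\setminus S$:*

(i) *If $\Gamma$ is metrically regular at $\bar z$, then every step (5) satisfies (25).*

(ii) *If $\bar z$ is semistable, then every solution $z_{k+1}\in\mathbb B(\bar z,\eta_1)$ of (25) satisfies (10). Such solutions may therefore replace the steps (5) in Theorems 3 and 5.*

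*Proof.* (i) We use the notation of Lemma 2, with $z=z_k$, $z^+=z_{k+1}$ and $r=\sqrt K\delta_k$. We take $\kappa$ large enough to be a regularity constant as well. Since $g(z^+)$ is small, there is $w$ with $g(z^+)\in\Gamma(w)$ and

$$\|w-z^+\|\le\kappa\rho(z^+)\le2\kappa r^2\le r.$$

Then $\rho(w)\le\|g(w)-g(z^+)\|$. Comparison with $w$ in (4) gives

$$\rho(z^+)\le\frac{\|w-z^+\|}{2\kappa}\le\frac{\rho(z^+)}2.$$

Hence $\rho(z^+)=0$. Since $F(z^+)$ is closed, (25) follows.

(ii) Here $\delta_j=\|z_j-\bar z\|$ for $j=k,k+1$, and $g_k(z_{k+1})\in\Gamma(z_{k+1})$. By (7) and (8),

$$\delta_{k+1}\le\kappa\|g_k(z_{k+1})\|\le\kappa Kh_k^2\le h_k/2.$$

As $h_k\le\delta_k+\delta_{k+1}$, we get $h_k\le2\delta_k$. This proves (10), which is the only property of the steps used in the two theorems. ■

Part (ii) recovers [4, Theorem 2]. Boundedness of $(M_k)$ is not assumed there, but one may replace $M_k$ by

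$$A(\bar z)+\langle u_k,\cdot\rangle\langle u_k,\cdot\rangle\,(M_k-A(\bar z))u_k^2.$$

These maps are bounded under the hypotheses of that theorem, and the given sequence still satisfies (2).

Some relaxation of (25) is unavoidable, even at semistable solutions.

**Example.** Let $q=m=1$ and $\varphi(z)=-z-z^3$, and let $F$ be the normal cone map of $[0,\infty)$. The solution $\bar z=0$ is semistable, and $\Gamma(0)=(-\infty,0]$ has nonempty interior. For $z_0>0$, the second order Taylor polynomial of $\varphi$ at $z_0$ is

$$-z-\big(z^3-(z-z_0)^3\big),$$

which is negative for every $z\ge0$. Since $F(z)\subset(-\infty,0]$ for $z\ge0$ and $F(z)=\emptyset$ for $z<0$, the inclusion (2) with $M_0=\frac12\varphi''(z_0)$ has no solution.

Thus the hypothesis $\operatorname{int}\Gamma(\bar z)\ne\emptyset$ in [4, Theorem 5] is insufficient as printed; the proof given there uses $0\in\operatorname{int}\Gamma(\bar z)$. Theorem 3 needs neither condition and applies to this example.
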